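# The Number of Boxes Needed by a Hybrid Nearest-Box Classifier, With and Without Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many boxes the hybrid classifier of Anthony and Ratsaby needs in order to approximate a given decision boundary in $n$ dimensions. A plain union of boxes needs order $\epsilon^{-(n-1)}$ of them for error $\epsilon$. For a halfspace with nonzero weights, we show that the hybrid needs order $\epsilon^{-\lfloor n/2\rfloor}$, unless the absolute weights split into two groups of equal size and equal sum, in which case the exponent drops by one. For generic smooth monotone boundaries the exponent lies between $3(n-1)/4$ and $3n/4$, and it equals the former on an open set of boundaries in each odd dimension. Large width is free for halfspaces but not for Euclidean balls, where it raises the exponent from at most $n/2+1$ to at least $3(n-1)/4$.

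## 1 Introduction

In this paper we study the size of the hybrid classifiers of (Anthony and Ratsaby 2012; 2014). Such a classifier consists of labeled boxes, and it gives each point the label of the nearest box in the max-norm. (A related method appears in (Salzberg 1991).) The generalization bounds of Anthony and Ratsaby favor classifiers with few boxes and large width. It is therefore natural to ask how many boxes the nearest-neighbor step saves, and whether the saving survives a demand for width.

Standard constructions cover the boundary at scale $\epsilon$ and use order $\epsilon^{-(n-1)}$ pieces; see (Scott and Nowak 2006) for trees, and (Kerem and Weiss 2023) for the related pruning of prototype nets. Euclidean prototype counts for Boolean functions are studied in (Hajnal, Liu, and Turán 2022) and (Anthony 2026), and bisectors in polyhedral norms in (Criado, Joswig, and Santos 2022). We know of no earlier bound for hybrid classifiers that improves on covering the boundary, and of no earlier lower bound. We obtain the following exponents of $1/\epsilon$; Theorem 6.1 has the precise statements.

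| Boundary | Union of boxes | Hybrid | Hybrid with width |
|---|---|---|---|
| Hyperplane, weights split evenly | $n-1$ | $n/2-1$ | $n/2-1$ |
| Other hyperplane, nonzero weights | $n-1$ | $\lfloor n/2\rfloor$ | $\lfloor n/2\rfloor$ |
| Sphere | $n-1$ | $\lfloor n/2\rfloor$ to $\lfloor n/2\rfloor+1$ | at least $3(n-1)/4$ |
| Generic monotone | $n-1$ | $3(n-1)/4$ to $3n/4$ | $3(n-1)/4$ to $3n/4$ |

We first recall what unions of boxes can do, and formulate the problem for hybrid classifiers. We then give the constructions and the lower bounds, and finish with a consequence for learning.

## 2 Approximation using unions of boxes

Fix $n\ge2$, and put $d=n-1$ and $X=[0,1]^n$. We write $\|\cdot\|$ for the max-norm, $e_i$ for the unit vectors and $\mathbf 1$ for their sum. The target is given by a $C^\infty$ function $\phi:\mathbb R^n\to\mathbb R$: a point is *positive* if $\phi\ge0$ there, and *negative* otherwise. We assume that $\Gamma=\{\phi=0\}$ meets the interior of $X$ and that $\nabla\phi\ne0$ on $\Gamma$. The *error* of a classifier is the volume of the part of $X$ that it misclassifies.

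Throughout, $\epsilon$ is sufficiently small, and constants may depend on $n$ and $\phi$. A vector is *oblique* if it has no zero coordinate. Using reflections $x_i\mapsto1-x_i$, we may take an oblique gradient to be positive. The following fact is folklore.

**Proposition 2.1** *If $\nabla\phi$ is oblique at some point of $\Gamma$ interior to $X$, then the smallest union of boxes with error at most $\epsilon$ has $\Theta(\epsilon^{-d})$ boxes.*

**Proof:** For the upper bound, take a grid of mesh proportional to $\epsilon$ and merge consecutive wholly positive cells in each column.

For the lower bound, consider the points $x$ near the given point with $0\le\phi(x)\le h$. They have volume at least $ch$, and the points $x-Che_i$ are all negative. Outside a set of volume $(n+1)\epsilon$, such an $x$ lies in a box containing none of these $n$ points, so it is within $Ch$ of a corner. With $N$ boxes, this gives $ch\le(n+1)\epsilon+O(Nh^n)$. Take $h$ to be a large multiple of $\epsilon$. □

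## 3 Approximation using boxes and distance

### 3.1 Definition of the problem

Let $S_+$ and $S_-$ be disjoint nonempty finite unions of open boxes in $X'=[-7,8]^n$, and let
$$f_\pm(x)=\operatorname{dist}(x,S_\pm),\qquad f=\frac{f_--f_+}{2}.$$
The hybrid classifier labels $x$ positive when $f(x)\ge0$. After $X'$ is rescaled to the unit cube, this is the classifier of Anthony and Ratsaby, with the data in a central subcube. Our constructions use the room around the data. Our lower bounds hold wherever the boxes lie.

The classifier has *width* at least $\gamma$ on a set if $f\ge\gamma$ at its positive points and $f\le-\gamma$ at its negative points. Let $X_\epsilon=\{x\in X:\operatorname{dist}(x,\Gamma)\ge\epsilon\}$. We study two quantities:

- $B(\epsilon)$, the least number of boxes in a hybrid classifier with error at most $\epsilon$;
- $W(\epsilon)$, the least number of boxes in a hybrid classifier with width at least $\epsilon/2$ on $X_\epsilon$, and hence on every sample from $X_\epsilon$.

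Since $f$ is 1-Lipschitz, a width of larger order is impossible. Since $X\setminus X_\epsilon$ has volume $O(\epsilon)$, we have
$$B(C\epsilon)\le W(\epsilon).\tag{1}$$

### 3.2 Example

Let $\phi(x)=x_1+x_2+x_3+x_4-2$. A point $x\in X$ is at distance $3-(x_1+x_2)/2$ from $\{x_1+x_2\ge6\}$, and at distance $2+(x_3+x_4)/2$ from $\{x_3+x_4\le-4\}$. Taking these sets as $S_+$ and $S_-$ would give $f=\phi/4$. Each set involves only two variables, so a staircase of $O(1/\epsilon)$ boxes approximates it, and the staircases can be trimmed to be disjoint. A union of boxes needs order $\epsilon^{-3}$.

## 4 Constructing the classifiers

### 4.1 Boxes for a convex function

Let $P$ be a polytope of nonnegative vectors with coordinate sum 1, and let $H(y)=\max_{p\in P}\langle p,y\rangle$. The *support* of a face is the set of coordinates that do not vanish identically on it. We call $P$ *$k$-sparse* if every nonempty face $F$ has support of size at most $k+1+\dim F$.

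**Lemma 4.1** *If $P$ is $k$-sparse and $0<\eta\le1$, there is a union $S$ of $O(\eta^{-k})$ boxes of the form $\prod_i(-7,b_i)$, with $-6\le b_i\le-2$, such that*
$$\operatorname{dist}(y,S)\ge4+H(y)\ \text{ for all }y,\qquad \operatorname{dist}(y,S)\le4+H(y)+\eta\ \text{ if }\|y\|\le1.$$
*The implied constant depends only on $n$ and the number of faces of $P$.*

**Proof:** Let $K=\{q\in[-2,2]^n:H(q)\le0\}$, and let $q$ be coordinatewise maximal in $K$. Then $H(q)=0$, so $F=\{p\in P:\langle p,q\rangle=0\}$ is a nonempty face. Outside the support of $F$ we have $q_i=2$, since otherwise $q_i$ could be increased slightly. On the support, $q$ satisfies $\dim F+1$ independent linear equations. So the maximal points lie in affine subspaces of dimension at most $k$, one for each face.

Choose an $\eta$-net of the maximal points, of size $O(\eta^{-k})$. For each $q$ in the net, take the box with $b_i=q_i-4$. The distance from any $y$ to this box is at least
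$$4+\max_i(y_i-q_i)\ge4+H(y)-H(q)=4+H(y).$$
If $\|y\|\le1$, the distance equals the left-hand side. In that case $y-H(y)\mathbf 1\in K$, so some net point satisfies $q\ge y-(H(y)+\eta)\mathbf 1$. This gives the upper bound. □

### 4.2 Halfspaces

We say that an oblique vector $w$ *splits evenly* if $n$ is even and some $n/2$ of the numbers $|w_i|$ sum to half of their total. Put $k(w)=n/2-1$ in this case, and $k(w)=\lfloor n/2\rfloor$ otherwise.

**Theorem 4.2** *If $\phi(x)=\langle w,x-z\rangle$ with $w$ oblique, then $W(\epsilon)=O(\epsilon^{-k(w)})$.*

**Proof:** We may assume that $z\in X$, $w>0$ and $\sum w_i=2$. Then $\phi/2$ is the signed distance to $\Gamma$.

We first write $w=p+p'$, where $p$ and $p'$ are nonnegative, have sum 1, and each have at most $k(w)+1$ nonzero coordinates. An even split gives this at once. Otherwise, order the weights so that $w_1\ge\dots\ge w_n$. Give $w_2,w_4,\dots$ to $p$ and $w_3,w_5,\dots$ to $p'$. The two totals differ by at most $w_2\le w_1$, so $w_1$ can be divided between $p$ and $p'$ to equalize them.

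Apply Lemma 4.1 with $\eta=\epsilon$ to $\{p\}$ and $\{p'\}$, obtaining $S$ and $S'$. The sets $S_-=z+S$ and $S_+=z-S'$ are disjoint and lie in $X'$. They satisfy $|f-\phi/2|\le\epsilon/2$ on $X$. □

### 4.3 Curved boundaries

We call $\phi$ *monotone* if $\nabla\phi$ is oblique throughout $X'$. We call it *balanced* if, in addition, any $\lfloor n/2\rfloor+1$ of the numbers $|\partial_i\phi|$ sum to more than half of their total throughout $X'$.

As in (Dudley 1974), we treat $\Gamma$ as flat on patches of size $\sqrt\epsilon$. The difficulty is that the boxes of one patch influence the others. We therefore make each patch's distance functions grow in every tangent direction.

**Theorem 4.3** *If $\phi$ is monotone, then $W(\epsilon)=O(\epsilon^{-(d+k)/2})$ with $k=\lfloor n/2\rfloor+1$. If $\phi$ is balanced, this holds with $k=\lfloor n/2\rfloor$.*

**Proof:** Assume that $\nabla\phi>0$. For $z\in\Gamma\cap[-1,2]^n$, let $w$ be $\nabla\phi(z)$ scaled to have sum 2, and let
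$$P_z=\Big\{p:\ 0\le p\le w,\ \ \sum p_i=1,\ \ \Big|\sum\frac{p_i}{w_i}-\frac n2\Big|\le\frac12\Big\}.$$
In the balanced case, omit the last constraint.

We check that $P_z$ is $k$-sparse. Take $p$ in the relative interior of a face $F$. Suppose $r$ coordinates have $p_i=w_i$ and $s$ have $0<p_i<w_i$, so that the support has size $r+s$. In the balanced case, $r\le\lfloor n/2\rfloor$ and $\dim F\ge s-1$. In the general case, $\dim F\ge s-2$, and the last constraint gives $r\le\lfloor n/2\rfloor$ if $s>0$ and $r\le\lfloor n/2\rfloor+1$ if $s=0$. Sparseness follows in each case.

Write $H_z(y)=\max_{p\in P_z}\langle p,y\rangle=L_z(y)+\langle w,y\rangle/2$. The polytope is symmetric about $w/2$. It contains all the points $w/2+\kappa(e_i-e_j)$, for some $\kappa\in(0,1)$ independent of $z$. So $L_z$ is even, and
$$\kappa(\max_iy_i-\min_iy_i)\le L_z(y)\le\|y\|.\tag{2}$$

For small $\rho$, let $Z$ be a $(\kappa\rho/2)$-net of $\Gamma\cap[-1,2]^n$ of size $O(\rho^{-d})$. Let $S_z$ come from Lemma 4.1, applied to $P_z$ with $\eta=\rho$, and put
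$$S_-=\bigcup_{z\in Z}(z+\rho S_z),\qquad S_+=\bigcup_{z\in Z}(z-\rho S_z).$$
There are $O(\rho^{-d-k})$ boxes. By monotonicity, $\phi<0$ on $S_-$ and $\phi>0$ on $S_+$, so the two sets are disjoint.

Any $x\in X$ can be written as $x_0+t\mathbf 1$, where $x_0\in\Gamma\cap[-1,2]^n$ and $t$ is the signed distance to $\Gamma$. By symmetry, suppose $t\ge0$. Let $\mu=\min_{z\in Z}L_z(x_0-z)\le\kappa\rho/2$, attained at $z^*$. The vector $x_0-z^*$ is zero or has coordinates of both signs, so (2) gives $\|x_0-z^*\|\le\rho/2$.

Suppose that $t\le5\rho$. If $\|x_0-z\|\le30\rho$, then $\langle w,x_0-z\rangle=O(\rho^2)$, and hence
$$H_z(\pm(x-z))=L_z(x_0-z)\pm t+O(\rho^2).$$
The boxes of every other $z$ are at distance at least $18\rho$ from $x$. Lemma 4.1 therefore gives
$$f_\mp(x)\ge4\rho+\mu\pm t-O(\rho^2).\tag{3}$$
If $t\le\rho/2$, the boxes of $z^*$ give equality in (3) up to $O(\rho^2)$, so $f(x)=t+O(\rho^2)$. If $\rho/2\le t\le5\rho$, comparison with the point $x_0+(\rho/2)\mathbf 1$ gives $f_+(x)\le3\rho+\mu+t+O(\rho^2)$. Then (3) gives $f(x)\ge\rho/2-O(\rho^2)$.

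Finally, suppose that $t\ge5\rho$. Then $f_-(x)\ge t$, while the corner $z^*+7\rho\mathbf 1$ shows that $f_+(x)\le|t-7\rho|+\rho/2\le t-2\rho$.

In all cases, $f(x)\ge\min(t,\rho/2)-O(\rho^2)$. Take $\rho$ to be a small multiple of $\sqrt\epsilon$. □

### 4.4 Additive boundaries, without width

If width is not required, a stack of very thin boxes can imitate a decision list (Rivest 1987). We combine this with the device of halving the variables and sorting partial sums (Horowitz and Sahni 1974).

**Theorem 4.4** *If $\phi(x)=\sum_i\phi_i(x_i)$, then $B(\epsilon)=O(\epsilon^{-\lfloor n/2\rfloor-1})$.*

**Proof:** It suffices to obtain error $O(\epsilon)$ when $1/\epsilon$ is an integer. Split $\{1,\dots,n-1\}$ into sets $J,J'$ of size at most $\lfloor n/2\rfloor$. For each height $a\in\{0,\epsilon,\dots,1\}$ we build a stack, as follows.

Each open $\epsilon$-grid cell of $[0,1]^J$, multiplied by $(0,1)^{J'}$, is a *positive base*. Its score is $\phi_n(a)+\sum_{i\in J}\phi_i$, evaluated at the center of the cell. Likewise, each cell of $[0,1]^{J'}$ gives a *negative base*, with score $-\sum_{i\in J'}\phi_i$. Sort these $m=O(\epsilon^{-\lfloor n/2\rfloor})$ bases by increasing score. Over the $r$th base place two boxes with its label, given by
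$$(r-1)\epsilon^2/m<|x_n-a|<r\epsilon^2/m.$$
All the boxes are disjoint, and their number is as claimed.

The layers $|x_n-a|\le\epsilon^2$ have total volume $O(\epsilon)$. Take $x\in X$ outside them, and let $Q$ be a nearest box. Its distance from $x$ is at most $\epsilon$. The same stack has a base of the opposite label whose closure contains $(x_1,\dots,x_{n-1})$. That base precedes the base of $Q$, since otherwise one of its boxes would be nearer to $x$ than $Q$ is. Comparing scores gives $\phi(x)\ge-O(\epsilon)$ if $Q$ is positive, and $\phi(x)\le O(\epsilon)$ if $Q$ is negative. So $x$ is misclassified only if $|\phi(x)|=O(\epsilon)$. □

## 5 Bounding the number of boxes from below

### 5.1 Active sides

Fix a classifier with $N$ boxes. Let $D=\min(f_+,f_-)$, and let $Q(x)$ be the first nearest box, in some fixed order, that has the label assigned to $x$. The distance to a box $\prod_i(a_i,b_i)$ is the maximum of the affine functions $0$, $a_i-x_i$ and $x_i-b_i$. We call these functions its *sides*. Their gradients form the set $E=\{0,\pm e_1,\dots,\pm e_n\}$.

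Let $A_\rho(x)\subseteq E$ consist of the gradients of those sides of $Q(x)$ whose value at $x$ is at least $D(x)-\rho$. For nonempty $A\subseteq E$, let $M_A(v)=\max_{u\in A}\langle u,v\rangle$.

**Lemma 5.1** *If $A=A_\rho(x)$ and $\|v\|\le\rho/2$, then $D(x+v)\le D(x)+M_A(v)$. The inequality is strict if $x$ is labeled positive and $x+v$ is labeled negative.*

**Proof:** At $x+v$, a side with gradient in $A$ has value at most $D(x)+M_A(v)$. Any other side has value at most $D(x)-\rho/2$, which is no larger. This bounds $\operatorname{dist}(x+v,Q(x))$. In the second case, $D(x+v)<f_+(x+v)\le\operatorname{dist}(x+v,Q(x))$. □

A similar comparison of distances across a change of label is used on the Boolean cube in (Hajnal, Liu, and Turán 2022).

The *rank* of $A$ is its affine dimension. A coordinate $j$ is *free* for $A$ if neither $e_j$ nor $-e_j$ is in $A$. A vector $v$ is *level* for $A$ if $\langle u,v\rangle$ is the same for all $u\in A$. The level vectors form a subspace on which $M_A$ is linear. We call $A$ *pure* if it contains neither $0$ nor a pair of opposite vectors.

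A pure set has exactly $\operatorname{rank}A+1$ non-free coordinates, and some sign vector is level for it. Any other set has exactly $\operatorname{rank}A$ non-free coordinates. With $V=\{e_1,\dots,e_n\}\cup\{-1,1\}^n$, we deduce:

- **(R1)** If $\operatorname{rank}A\le d$, then some $v\in V$ is level for $A$.
- **(R2)** If $\operatorname{rank}A\le d-1$, then $A$ has a free coordinate $j$ and a level vector $v\in V\setminus\{e_j\}$. If $A$ is pure, $v$ can be taken to be a sign vector.

**Lemma 5.2** *Let $\ell_0,\dots,\ell_k$ be sides with affinely independent gradients, for which $v\in V$ is level. Suppose $\partial_v\phi\ne0$ on a closed ball $U$. Then*
$$\operatorname{vol}\{x\in U:|\phi(x)|\le h,\ |\ell_i(x)-\ell_0(x)|\le\rho_i\text{ for }1\le i\le k\}=O(h\rho_1\cdots\rho_k).$$

**Proof:** The functions $\ell_i-\ell_0$ have independent gradients, drawn from a finite set, and are constant along $v$. So the projection of the set along $v$ has measure $O(\rho_1\cdots\rho_k)$. Each fiber has length $O(h)$. □

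Thus, if $N$ is small, most points near $\Gamma$ have few active sides. We shall use Lemma 5.1 to walk around a closed loop of such points and return with a smaller value of $D$, which is impossible.

### 5.2 A bound that ignores curvature

**Theorem 5.3** *If $w=\nabla\phi(z_0)$ is oblique at a point $z_0\in\Gamma$ interior to $X$, then $B(\epsilon)=\Omega(\epsilon^{-k(w)})$.*

**Proof:** Assume that $w>0$ and $k=k(w)\ge1$. Let $\mathcal T$ be the family of nonempty subsets of $E$ of rank less than $k$. We claim that for all $A,A'\in\mathcal T$ there is a vector $v=v(A,A')$ with
$$\langle w,v\rangle=1,\qquad M_A(-v)+M_{A'}(v)\le0.\tag{4}$$
If some $i$ has $-e_i\notin A$ and $e_i\notin A'$, take $v=e_i/w_i$. Otherwise the sets $J=\{i:-e_i\in A\}$ and $J'=\{i:e_i\in A'\}$ cover all the coordinates. Each has at most $k$ elements, so they form a partition and $k=n/2$. In particular, $w$ does not split evenly. The rank condition forces $A=\{-e_i:i\in J\}$ and $A'=\{e_i:i\in J'\}$. Let $\sigma$ equal $1$ on $J$ and $-1$ on $J'$. Then $\langle w,\sigma\rangle\ne0$, and $v=\sigma/\langle w,\sigma\rangle$ satisfies (4).

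Put $\mu(A,A')=M_{A'}(v(A,A'))$ and $R=2\max\|v(A,A')\|$. Let $U\subseteq X$ be a small ball about $z_0$. Call a point $x\in U$ with $|\phi(x)|\le h$ *bad* if it is misclassified or if $A_{Rh}(x)\notin\mathcal T$.

Lemma 5.2 applies to any $k+1$ sides with affinely independent gradients. Indeed, for $n\ge3$ we have $k\le d-1$, so there is a free coordinate. For $n=2$, no member of $V$ is orthogonal to $w$. So if the error is at most $\epsilon$, the bad points have volume at most $\epsilon+O(Nh^{k+1})$.

For a base point $z$, a map $\pi:\mathcal T\to\mathcal T$ and $A\in\mathcal T$, let
$$x_\pi=z+h\sum_{A\in\mathcal T}v(A,\pi(A)),\qquad y_{\pi,A}=x_\pi-hv(A,\pi(A)).$$
Let $z$ range over the points of the concentric half-size ball with $h/3\le\phi(z)+|\mathcal T|h\le2h/3$. These have volume at least $ch$. If $U$ and then $h$ are small enough, each $x_\pi$ is positive and each $y_{\pi,A}$ is negative, and all of them lie in $U$ with $|\phi|\le h$.

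Suppose none of these points is bad. Choose $\pi$ to minimize
$$\Psi(\pi)=D(x_\pi)-h\sum_A\mu(A,\pi(A)).$$
Let $A=A_{Rh}(x_\pi)$, $y=y_{\pi,A}$ and $A'=A_{Rh}(y)$. Let $\pi'$ agree with $\pi$ except that $\pi'(A)=A'$. Lemma 5.1 and (4) give
$$D(y)<D(x_\pi)-h\mu(A,\pi(A)),\qquad D(x_{\pi'})\le D(y)+h\mu(A,A').$$
So $\Psi(\pi')<\Psi(\pi)$, a contradiction.

The base points are therefore covered by a bounded number of translates of the bad set, and $h=O(\epsilon+Nh^{k+1})$. Take $h$ to be a large multiple of $\epsilon$. □

### 5.3 Closing a loop

On a curved boundary the available moves do not commute, and we shall close the loop using their commutators. The idea comes from the Chow–Rashevskii theorem (see (Montgomery 2002)) and from the nilpotent approximation of vector fields (Rothschild and Stein 1976). The additional difficulty here is that the classifier decides which moves are available at each point.

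We use the following standard facts; see (Corwin and Greenleaf 1990). A free nilpotent group $\mathcal N$ on generators $g_1,\dots,g_r$ is a discrete subgroup of the simply connected free nilpotent Lie group, with $g_i=\exp Y_i$. This Lie group is generated by the subgroups $\exp(\mathbb RY_i)$. It has automorphisms $\Delta_\lambda$ that multiply each $Y_i$ by $\lambda$, and these contract compact sets to the identity as $\lambda\to0$.

**Lemma 5.4** *For each finite $\mathcal U\subseteq\mathcal N$ there is a finite $F\subseteq\mathcal N$, containing the identity, with the following property. For each $g\in F$ there are $p\ge1$, indices $i_l$ and integers $m_l$ such that*
$$g_{i_p}^{m_p}u_p\cdots g_{i_1}^{m_1}u_1\,g\in F\quad\text{for all }u_1,\dots,u_p\in\mathcal U.$$

**Proof:** Let $K$ be a compact neighborhood of the identity in the Lie group. For $q\in K$, write $q^{-1}=\exp(a_pY_{i_p})\cdots\exp(a_1Y_{i_1})$. By continuity,
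$$\exp(a_pY_{i_p})u_p\cdots\exp(a_1Y_{i_1})u_1\,q'\in K$$
for all $q'$ near $q$ and all $u_l$ in some neighborhood $\mathcal O$ of the identity. By compactness, finitely many such products and a single $\mathcal O$ serve for all $q'\in K$.

Choose $\lambda$ so large that $\Delta_{1/\lambda}(\exp(sY_i)u)\in\mathcal O$ for all $i$, all $s\in[0,1]$ and all $u\in\mathcal U$. Let $F=\mathcal N\cap\Delta_\lambda K$. For $g\in F$, use the product that serves $q'=\Delta_{1/\lambda}g$, with $m_l=\lceil\lambda a_l\rceil$. □

Now let $\mathcal T$ be a finite set of *types*, $G$ a nilpotent group of class at most $d$, and $\chi:G\to\mathbb Z$ a homomorphism. For $t,t'\in\mathcal T$, suppose we are given elements $g_{tt'}$ with $\chi(g_{tt'})=0$, and central elements $\tau_t$ with $\chi(\tau_t)=1$, such that
$$\tau_t\tau_{t'}^{-1}\text{ is a word of length at most 4 in }g_{tt'}^{\pm1},\ g_{t't}^{\pm1}.\tag{5}$$
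Let $G^*=\chi^{-1}(\{0,1\})$, and let some elements of $G^*$ be assigned types. From an element $g$ of type $t$ we allow two kinds of move:

- a *slide* to $g_{tt'}^mg$, for any $t'$ and any integer $m$, which has length $|m|$;
- a *flip* to whichever of $\tau_t^{\pm1}g$ lies in $G^*$, which has length 1.

**Lemma 5.5** *There is an $L$, depending only on $|\mathcal T|$ and $d$, such that some path of length at most $L$ from the identity either reaches an element with no type, or contains a cycle that includes a flip.*

**Proof:** We prove by induction on $s$ that there is an $L_s$ with the following property. For any set $\mathcal S$ of $s$ types and any $g\in G^*$, some path of length at most $L_s$ from $g$ reaches an element with no type in $\mathcal S$, or contains a cycle with a flip. We may take $L_0=0$.

Suppose that no path of length at most $L_s$ from $g$ does either, where $L_s$ is chosen below. Apply the inductive hypothesis to $\mathcal S\setminus\{t\}$. It shows that, within this total length, any path can be extended by length at most $L_{s-1}$ so as to end at any prescribed type $t\in\mathcal S$.

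Fix $\tau=\tau_{t_0}$ with $t_0\in\mathcal S$. Let $\mathcal N$ be the free nilpotent group of class $d$ on the symbols $g_{tt'}$ with $t\in\mathcal S$ and $t'\in\mathcal T$, acting on $G$ by left multiplication. Let $\mathcal U$ consist of its words of length at most $4(L_{s-1}+1)$. By (5), a path of length at most $L_{s-1}+1$ through types in $\mathcal S$ acts as an element of $\mathcal U$ times a power of $\tau$. Take $F$ from Lemma 5.4.

From an element of $Fg\langle\tau\rangle$, perform the following round. First flip. Then make the slides prescribed by Lemma 5.4, preceding each by an extension to the type that permits it. The round ends in $Fg\langle\tau\rangle$, and its length is bounded in terms of $s$, $|\mathcal T|$ and $d$. The set $Fg\langle\tau\rangle\cap G^*$ has at most $2|F|$ elements. If $L_s$ allows $2|F|$ rounds, we obtain a cycle with a flip, a contradiction. □

### 5.4 A bound that uses curvature

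For $v\in V$, consider the vector field $T_{v,j}=v-(\partial_v\phi/\partial_j\phi)e_j$, which is tangent to the level sets of $\phi$. Let $z_0\in\Gamma$ be interior to $X$, with $\partial_v\phi(z_0)\ne0$ for all $v\in V$. We call $z_0$ *generic* if, at $z_0$,
$$\nabla^2\phi\,(T_{v,j},T_{v',j'})\ne0\quad\text{whenever }j\ne j',\ v\in V\setminus\{e_j\},\ v'\in V\setminus\{e_{j'}\}.\tag{6}$$
We call it *weakly generic* if (6) holds whenever $v$ and $v'$ are sign vectors. These conditions exclude finitely many hyperplanes of gradients and, for each remaining gradient, finitely many hyperplanes of Hessians. Let
$$\alpha=d-\frac{\lfloor d^2/4\rfloor}{d}.$$
Then $\alpha\ge3(n-1)/4$, with equality when $n$ is odd.

**Theorem 5.6** *If $\Gamma$ has a generic point, then $B(\epsilon)=\Omega(\epsilon^{-\alpha})$. If $\Gamma$ has a weakly generic point, then every hybrid classifier with positive width on $X_\epsilon$ has $\Omega(\epsilon^{-\alpha})$ boxes.*

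**Proof:** We begin with the first assertion. Let $U\subseteq X$ be a closed ball about the generic point, on which all the nonvanishing conditions persist.

*Types.* A type is a pair $t=(A_t,A_t^*)$ with $\emptyset\ne A_t\subseteq A_t^*\subseteq E$ and $\operatorname{rank}A_t^*\le d-1$. Put $k_t=\operatorname{rank}A_t$. Using (R2), fix a free coordinate $j_t$ and a level vector $v_t$ for $A_t^*$.

*The group.* Let $\mathfrak m$ be the set of real polynomials in $\delta$ without constant term, taken modulo $\delta^{d+1}$. For $r\ge1$, let $G_r$ be the group of maps of $\mathfrak m^{n+1}$ of the form $y\mapsto y+\delta^rP(\delta,y)$, with $P$ a polynomial map. For $g=\mathrm{id}+\delta^rP$ and $g'=\mathrm{id}+\delta^sP'$, substitution gives
$$gg'-g'g=\delta^{r+s}(\partial_{P'}P-\partial_PP')+O(\delta^{r+s+1}),\tag{7}$$
where the directional derivatives are taken in $y$. Hence $[G_r,G_s]\subseteq G_{r+s}$, and $G_1$ is nilpotent of class at most $d$. The elements of $G_d$ are central translations. When $r+s=d$, the commutator $gg'g^{-1}g'^{-1}$ is translation by $\delta^d$ times the bracket in (7), evaluated at $\delta=0$, $y=0$.

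*The generators.* Fix $z\in U$ and put $\bar e_j=e_j/\partial_j\phi(z)$. Write elements of $\mathfrak m^{n+1}$ as $(y,\xi)$. Here $y$ will be a displacement from $z$, and $\xi$ will record the permitted change in $D$. Let $\tau_t$ translate $y$ by $\delta^d\bar e_{j_t}$.

For $v\in V$ level for $A_t$, and $s=a\delta^r$, define $\Phi_t(v,s)\in G_r$ as follows. It moves $z+y$ by the Taylor expansion, in $y$ and $s$, of the time-$s$ flow of $T_{v,j_t}$, and it adds $sM_{A_t}(v)$ to $\xi$. Thus it adds to $y$ a vector $sv+\lambda e_{j_t}$, with $\lambda$ divisible by $\delta^r$. Its $m$th power is $\Phi_t(v,ms)$.

For each unordered pair $t,t'$, write $j=j_t$, $j'=j_{t'}$, $k=k_t$ and $k'=k_{t'}$. If $j=j'$, let $g_{tt'}$ and $g_{t't}$ be the identity. Otherwise there are two cases.

(a) Suppose that $k+k'<d$. Then $A_t\cup A_{t'}$ has rank at most $d$, so by (R1) it has a level vector $v\in V$. With $s=\delta^d/\partial_v\phi(z)$, put $g_{tt'}=\Phi_t(v,s)$ and $g_{t't}=\Phi_{t'}(v,s)$. The two changes in $\xi$ agree, and $g_{t't}g_{tt'}^{-1}=\tau_t\tau_{t'}^{-1}$.

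(b) Suppose that $k+k'\ge d$, so that $1\le k\le d-1$. For $T=T_{v_t,j}$ and $T'=T_{v_{t'},j'}$, differentiation gives, at $z$,
$$\partial_{T'}T-\partial_TT'=\nabla^2\phi(T,T')\,(\bar e_{j'}-\bar e_j).$$
By (6), we may put
$$g_{tt'}=\Phi_t\big(v_t,\,-\delta^{d-k}/\nabla^2\phi(T,T')\big),\qquad g_{t't}=\Phi_{t'}(v_{t'},\delta^k).$$
By (7), their commutator is $\tau_t\tau_{t'}^{-1}$. Note that $\delta^k$ is divisible by $\delta^{d-k'}$.

Let $G$ be the group generated by all these elements. The flows preserve the Taylor expansion of $\phi(z+y)$, and each $\tau_t$ adds $\delta^d$ to it. So each $g\in G$ adds $\chi(g)\delta^d$, where $\chi:G\to\mathbb Z$ is a homomorphism. Lemma 5.5 applies, with $L$ depending only on $n$.

*Returning to real points.* For $g\in G^*$ of word length at most $L$, represent $g(0)$ by polynomials of degree at most $d$ and evaluate them at $\delta=h^{1/d}$. Write the result as $(x_g-z,\xi_g)$. There are boundedly many words, and for each word the coefficients are smooth in $z$. For small $h$ we therefore have the following, uniformly in $z$.

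1. We have $\phi(x_g)=\phi(z)+\chi(g)h+O(h\delta)$.
2. For each word, $x_g-z$ is $O(\delta)$ and is a $\frac12$-Lipschitz function of $z$.
3. There is a constant $R\ge1$ such that a move between two such elements, made from type $t$, has one of two forms. A flip, or a slide from case (a), displaces $x_g$ by a level vector for $A_t$ of norm at most $Rh/2$. A slide from case (b) displaces it by a level vector for $A_t^*$ of norm at most $R\delta^{d-k_t}/2$. In either case, $\xi_g$ changes by the value of $M_{A_t}$ on the displacement.

*Bad points.* Fix a constant $R'\ge R$. For $x\in U$ with $|\phi(x)|\le h$, let $k=\min(d,\operatorname{rank}A_{Rh}(x))$. Call $x$ *bad* if it is misclassified or if $A_{R'\delta^{d-k}}(x)$ has rank at least $d$. If $x$ is not bad, then $k<d$ and $(A_{Rh}(x),A_{R\delta^{d-k}}(x))$ is a type, which we assign to $x$.

If $x$ is bad for the second reason, choose $k+1$ affinely independent members of $A_{Rh}(x)$ and extend them to $d+1$ such members of $A_{R'\delta^{d-k}}(x)$. By (R1) and Lemma 5.2, each box and each such choice account for volume $O(h^{1+k}\delta^{(d-k)^2})$. Now
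$$k+\frac{(d-k)^2}{d}=d-\frac{k(d-k)}{d}\ge\alpha.$$
So, if the error is $O(\epsilon)$, the bad points have volume $O(\epsilon+Nh^{1+\alpha})$.

*The count.* Let $z$ range over the points of the concentric half-size ball with $-2h/3\le\phi(z)\le-h/3$. These have volume at least $ch$. By properties 1 and 2, each $x_g$ lies in $U$, has $|\phi(x_g)|\le h$, and is positive exactly when $\chi(g)=1$. Give $g$ the type of $x_g$ whenever $x_g$ is not bad.

By property 3 and Lemma 5.1, the quantity $D(x_g)-\xi_g$ does not increase along a move between typed elements. It strictly decreases along a flip from positive to negative. Any cycle with a flip contains a flip in this direction, so no such cycle exists. By Lemma 5.5, some $x_g$ is bad.

By property 2, for each word, the set of $z$ for which $x_g$ is bad has at most $2^n$ times the volume of the bad set. Hence $h=O(\epsilon+Nh^{1+\alpha})$. Taking $h$ to be a large multiple of $\epsilon$ proves the first assertion.

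*Using width.* Now suppose that the classifier has positive width on $X_\epsilon$, so that its error is $O(\epsilon)$. We show that, if $R'$ is large enough, only types with $A_t^*$ pure occur. We can then restrict $\mathcal T$ to these types and take every $v_t$ to be a sign vector, so that weak genericity suffices in case (b).

Assume that $\nabla\phi>0$ on $U$. Suppose $x$ is not bad but $A_\rho(x)$ is not pure, where $\rho=R\delta^{d-k}\ge h\ge\epsilon$. Since opposite sides have negative sum, it follows that $D(x)\le\rho$. So the closure of $Q(x)$ contains a point $q$ within $\rho$ of $x$, and $|\phi(q)|=O(\rho)$.

For a large constant $C$ and every $i$, the points $q\pm C\rho e_i$ lie in $X_\epsilon$, on opposite sides of $\Gamma$. As the width is positive, they cannot both lie in the closure of $Q(x)$. Thus, in every coordinate, some side of $Q(x)$ has value at least $-(C+1)\rho$ at $x$. So $A_{(C+2)\rho}(x)$ has no free coordinate, and its rank is at least $d$. With $R'=(C+2)R$, this makes $x$ bad, a contradiction. □

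## 6 The number of boxes and the price of width

We now collect the results.

**Theorem 6.1**

1. *For a halfspace with oblique normal $w$, both $B(\epsilon)$ and $W(\epsilon)$ are $\Theta(\epsilon^{-k(w)})$.*
2. *If $\phi$ is monotone and $\Gamma$ has a generic point, both are $\Omega(\epsilon^{-3(n-1)/4})$ and $O(\epsilon^{-3n/4})$. If also $n$ is odd and $\phi$ is balanced, both are $\Theta(\epsilon^{-3(n-1)/4})$.*
3. *For a Euclidean ball whose boundary meets the interior of $X$,*
$$c\,\epsilon^{-\lfloor n/2\rfloor}\le B(\epsilon)\le C\epsilon^{-\lfloor n/2\rfloor-1},\qquad W(\epsilon)\ge c\,\epsilon^{-3(n-1)/4}.$$
*In particular, for $n\ge7$, the ratio $W(\epsilon)/B(\epsilon)$ grows at least as a positive power of $1/\epsilon$.*

**Proof:** Part 1 follows from (1) and Theorems 4.2 and 5.3. Part 2 follows from (1) and Theorems 4.3 and 5.6.

For part 3, take $\phi$ quadratic, with Hessian a multiple of the identity. It is additive, and almost every normal is oblique and does not split evenly. So Theorems 4.4 and 5.3 give the bounds on $B$. For sign vectors $\sigma,\sigma'$, for $j\ne j'$ and $w=\nabla\phi$, we have
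$$\langle T_{\sigma,j},T_{\sigma',j'}\rangle=\langle\sigma,\sigma'\rangle-\sigma'_j\frac{\langle w,\sigma\rangle}{w_j}-\sigma_{j'}\frac{\langle w,\sigma'\rangle}{w_{j'}}.$$
This homogeneous rational function of $w$ has a pole along $w_j=0$, so it is not identically zero. Hence almost every point of the sphere interior to $X$ is weakly generic, and Theorem 5.6 gives the bound on $W$. □

The hypotheses for the exact rate in part 2 persist under $C^2$-small perturbations. They are satisfied by $\langle w,x-z\rangle+q(x-z)$, with $z$ interior to $X$, for almost every $w$ near $\mathbf 1$ and almost every small quadratic form $q$.

These bounds also give a rate for the model selection procedure proposed in (Anthony and Ratsaby 2012). A classifier with $N$ boxes needs at most $2N$ cutpoints per coordinate. Their Theorem 4.4 therefore implies that, at fixed confidence and on $m$ examples, its error is at most twice its empirical $\gamma$-margin error plus $O(N\ln(2N/\gamma)/m)$, simultaneously for all $N$ and $\gamma\in(0,1)$.

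Suppose the examples are uniform on $X$ and labeled by $\phi$, and that $W(\epsilon)=O(\epsilon^{-\beta})$. Take $\epsilon=(\ln m/m)^{1/(\beta+1)}$ and $\gamma=\epsilon/2$. The classifier witnessing $W(\epsilon)$ has empirical margin error $O(\epsilon)$, by Markov's inequality. Minimizing their bound then yields error
$$O\big((\ln m/m)^{1/(\beta+1)}\big).$$
We may take $\beta=k(w)$ for oblique halfspaces and $\beta=3n/4$ for monotone boundaries, whereas covering the boundary gives $\beta=n-1$.

## 7 Conclusions and further work

This paper has shown that the nearest-neighbor step removes about half of the exponent for flat boundaries and about a quarter for generic monotone ones. Spheres behave like flat boundaries if only the error matters, but curvature costs them the larger exponent as soon as any positive width is required on all well-separated samples.

Some gaps remain. Outside the odd balanced case, the exponent for generic monotone boundaries is determined only to within $3/4$. The exponent of $B(\epsilon)$ for a sphere is determined only to within 1. Theorem 4.3 does not cover boundaries whose normals have zero coordinates, so it does not cover a whole sphere. Finally, it would be interesting to know the price of width when a small fraction of the points far from the boundary may violate the margin.
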